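\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\PP{\mathcal{P}}
\def\lm{\lambda}
\def\eps{\varepsilon}
\def\om{\omega}
\def\dk{\Delta(K)}

\begin{document}

\title{Lossless Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sender who persuades repeatedly about an evolving state may earn less per period than in the static problem, because his past signals remain informative. Lehrer and Shaiderman showed that, among irreducible aperiodic Markov chains, exactly the homotheties spare him this loss for every utility. We ask which stationary processes do so. We give a complete answer for finitely many states, a sender who knows the past, and two or more privately addressed receivers. No continuous utility suffers a loss if and only if the sender can divide time, as it unfolds, into regimes of constant state, so that the current state is independent of the division so far and of the states of the other regimes. In particular, two receivers are as demanding as any number. With one receiver the condition is sufficient but not necessary. It becomes necessary if the state has an atomless law and no loss is allowed for any of its finite coarsenings.
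\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%

In the persuasion model of Kamenica and Gentzkow \cite{KG}, a sender with commitment power can induce any distribution of beliefs whose mean is the prior. When the interaction is repeated and the states are correlated over time, he loses some of this freedom. Each signal says something about later states too, and the receiver remembers it. If the states are stationary, the static value bounds what he can earn per period, and the bound need not be attained.

Lehrer and Shaiderman \cite{LS} determine when it is attained for an irreducible aperiodic Markov chain. Their last theorem states that this happens for every continuous utility precisely when the transition matrix is a homothety. Under a homothety the state stays put until a shock occurs, shocks arrive at a constant rate, and each shock redraws the state from the stationary distribution.

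This paper asks which feature of a homothety is responsible for that result. We drop the Markov assumption, allow the sender to address several receivers in private, and call a stationary process \emph{lossless} if a patient sender attains the static value whatever his continuous utility is. Which processes are lossless?

Our answer rests on the notion of a neutral regime structure. A regime structure is a random division of the periods into classes, called regimes, on each of which the state is constant. A regime need not be an interval, and different regimes may carry the same state. The sender must be able to draw the division as time goes by. The structure is neutral if the current state is independent of the division so far and of the states of all other regimes. Thus the rate of shocks need not be constant, old regimes may return, and the length of a regime may depend on the state of its predecessor.

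The main theorem states that, with finitely many states and at least two receivers, a process is lossless if and only if it has a neutral regime structure. One direction is short: the sender draws the static signals once per regime and repeats them. The substance lies in the converse, where a hidden division of time has to be extracted from the values of persuasion problems. We do so with two receivers whose information forms a long interlocking chain. Likely events are joined by stretches of unlikely ones, and the longer stretches are made the more probable. The two orderings, by length and by probability, together restrict how the sender can correlate different periods.

We then examine the limits of the theorem. One receiver is not enough: we exhibit a two-state process that is lossless for one receiver and not for two. We do not characterize the finite-state processes that are lossless for one receiver. We do show that they satisfy the condition approximately when every state has small probability, and we deduce an exact one-receiver characterization for atomless states. If two or more receivers take all their decisions at once, the lossless laws turn out to be the divide-and-color laws of probability theory. Finally, for second-order Markov chains with positive transition probabilities, and a sender who observes only the states, we turn the condition into a formula for the transitions.

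The work nearest to ours is \cite{LS}. The question originates there, and so does the subadditivity argument behind Theorem \ref{thm:value}. Homothetic chains, with their description by shocks, were studied earlier by Renault, Solan and Vieille \cite{RSV}. Further results for a Markovian state appear in Ely \cite{Ely}, Ashkenazi-Golan et al.\ \cite{AHNS} and Shaiderman \cite{Sh}. Iyer, Xu and Zu \cite{IXZ} give sufficient conditions, in a controlled Markov model, under which the receivers' knowledge of the history does not hurt the sender. P\k{e}ski and Toikka \cite{PT} compare Markov chains by their values in all zero-sum games. Jain and Perchet \cite{JP} reduce a dynamic problem with stationary ergodic states to static persuasion, for a receiver who applies a calibration test. We know of no earlier characterization of losslessness beyond Markov chains or beyond one receiver.

More broadly, our static benchmark is private persuasion, as in Arieli and Babichenko \cite{AB} and Arieli et al.\ \cite{ABST}. The interlocking information that we use is familiar from Rubinstein's electronic mail game \cite{Rub}. Divide-and-color models are due to H\"aggstr\"om \cite{Hag} and, in the generality needed here, to Steif and Tykesson \cite{ST}. The chains that appear in Theorem \ref{thm:second} are discrete autoregressive processes in the sense of Jacobs and Lewis \cite{JL}.

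Section \ref{sec:model} describes the model and a running example. Section \ref{sec:main} contains the main theorem. Section \ref{sec:additional} treats a single receiver and simultaneous decisions, and Section \ref{sec:short} treats chains with short memory. All proofs are collected in Section \ref{sec:proofs}.

%%%%%%%%%%%%%%%%%%%
\section{The Model}\label{sec:model}
%%%%%%%%%%%%%%%%%%%

The set of states is $K=\{1,\dots,k\}$, where $k\geq 2$. Let $Z=(Z_n)_{n\in\Z}$ be a stationary process with values in a standard Borel space. The state at period $n$ is $X_n=f(Z_n)$, for a fixed measurable map $f$ into $K$. Its law $\pi$ is assumed to have full support.

The game is played in periods $n\geq 1$. At period $n$ the \emph{sender} knows $Z_{\leq n}=(Z_j)_{j\leq n}$. In the basic case $Z=X$, and he observes the states and nothing else. A general $Z$ lets him also observe variables that drive the state.

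A sequence $(Y_n)_{n\geq1}$ of random variables, each with finitely many values, is \emph{available} if for every $n$ the vector $(Y_1,\dots,Y_n)$ is conditionally independent of $Z$ given $Z_{\leq n}$. Equivalently, the sender can draw each $Y_n$ by a lottery that depends on $Z_{\leq n}$ and $Y_1,\dots,Y_{n-1}$.

There are $m$ \emph{receivers}. A \emph{strategy} $\sigma$ of the sender is an available sequence of signal profiles $s_n=(s_n^1,\dots,s_n^m)$, with finite signal sets of his choice. He commits to $\sigma$ publicly. Receiver $i$ observes only her own signals, so her belief at period $n$ is
\[
p_n^i=\Pr(X_n\in\cdot\mid s_1^i,\dots,s_n^i)\in\dk .
\]
Each receiver acts on her current belief. We summarize the consequences for the sender by a continuous utility $u:K\times\dk^m\to\R$. His expected payoff at period $n$ is $g_n(\sigma)=\E\,u(X_n,p_n^1,\dots,p_n^m)$, and for a discount factor $\lm\in[0,1)$ the value is
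\[
v_\lm(u)=\sup_\sigma\,(1-\lm)\sum_{n=1}^\infty\lm^{n-1}g_n(\sigma).
\]

A \emph{static information structure} is a joint law of a state, distributed according to $\pi$, and of $m$ finite-valued signals. The \emph{static value} $V(u)$ is the supremum of the sender's expected utility over such structures.

When $m=1$, the value $V(u)$ is the concavification at $\pi$ of the function $q\mapsto\sum_x q(x)u(x,q)$; see \cite{AM,KG}. If in addition $Z=X$ is an irreducible aperiodic Markov chain, we recover the game of \cite{LS} with the stationary prior.\footnote{In that case the states before period $1$ are of no use, since the sender can simulate them given $X_1$. By the recursive formula in \cite{LS}, having more than $k$ signals is of no use either.}

\begin{example}\label{ex:spells}
There are two states, $H$ and $L$. Time is cut into spells of one or two periods, and the state of each spell is set by a fair coin. The sender sees when spells begin. We consider the stationary versions of two rules.
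\begin{itemize}
\item[(A)] A spell lasts two periods exactly when the state of the \emph{previous} spell is $H$.
\item[(B)] A spell lasts two periods exactly when its \emph{own} state is $H$.
\end{itemize}
We shall see that rule (A) never costs the sender anything, whereas rule (B) causes a loss in some problem with two receivers.
\end{example}

%%%%%%%%%%%%%%%%%%%
\section{The Main Theorem}\label{sec:main}
%%%%%%%%%%%%%%%%%%%

\subsection{The Asymptotic Value.}
Stationarity alone makes the values converge as the sender becomes patient.

\begin{theorem}\label{thm:value}
The limit $v_\infty(u)=\lim_{\lm\to1^-}v_\lm(u)$ exists, and $v_\infty(u)\leq v_\lm(u)\leq V(u)$ for every $\lm\in[0,1)$.
\end{theorem}

\begin{definition}
The process $X$ is \emph{lossless for $m$ receivers} if $v_\infty(u)=V(u)$ for every continuous $u:K\times\dk^m\to\R$.
\end{definition}

The sender's observations $Z$ are held fixed in this definition. By Theorem \ref{thm:value}, a lossless process yields the static value at every discount factor. Since $u$ may ignore some receivers, losslessness for $m$ receivers implies losslessness for fewer.

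\subsection{Neutral Regime Structures.}

\begin{definition}
A \emph{regime structure} is a random partition of $\{1,2,\dots\}$, whose classes are called \emph{regimes}, such that
\begin{itemize}
\item[(i)] the state is constant on each regime, and
\item[(ii)] the sequence $(\PP_n)$ of its restrictions to $\{1,\dots,n\}$ is available.
\end{itemize}
Write $j\sim n$ if $j$ and $n$ lie in the same regime. The structure is \emph{neutral} if for every $n$ the state $X_n$ is independent of the \emph{masked history}
\[
H_n=\bigl(\PP_n,\ (X_j)_{j\leq n,\ j\not\sim n}\bigr).
\]
\end{definition}

To picture the masked history, write the states of periods $1,\dots,n$ on cards, sort the cards into one pile per regime, and turn the current pile face down. The dates on all the cards stay visible. Neutrality says that what can be seen gives no hint of what is hidden.

The simplest neutral structures arise when the regimes receive independent draws from $\pi$, independently of the partition. A homothety is of this kind, with the intervals between shocks as regimes. So is a state that is redrawn at the dates of any independent stationary process of shocks, provided the sender sees the shocks. Neutrality also allows the partition to react to the states.

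\begin{example}[Example \ref{ex:spells}, continued]\label{ex:A}
Under rule (A), take the spells as regimes. Given that the current spell began at period $j\leq n$, the masked history is determined by what happened before $j$. So is the event that this spell reaches period $n$. The coin tossed at $j$ is independent of both, and hence the structure is neutral.
\end{example}

The next proposition shows that, under a neutral structure, any two periods are linked as in a homothety.

\begin{proposition}\label{prop:pairs}
Suppose that $X$ has a neutral regime structure. Let $j<n$ and $\beta=\Pr(j\sim n)$. Then for all $x,y\in K$,
\begin{equation}\label{eq:pairs}
\Pr(X_n=y\mid X_j=x)=\beta\,\mathbf 1_{\{x=y\}}+(1-\beta)\,\pi(y).
\end{equation}
\end{proposition}

\subsection{The Main Theorem.}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $X$ is lossless for two receivers.
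\item[(ii)] $X$ is lossless for any number of receivers.
\item[(iii)] $X$ has a neutral regime structure.
\end{itemize}
\end{theorem}

Under (iii) the sender can reproduce any static information structure in every period. He uses it once, when a regime first appears, and repeats the resulting signals whenever that regime is in force. Each receiver then holds the static belief, about the state and also about the others' current signals. The same strategy therefore works when the receivers play a one-shot game with each other in every period, as long as they observe only their own signals.

Why should two receivers force (iii)? Arrange finitely many situations on a line, so that any two neighbors are confused by one of the receivers. If her past signals do not help her to tell them apart, then moving the present situation by one step moves each past situation by at most one step, in the sense of a coupling. Now place likely situations along the line, separated by gaps of unlikely ones, and let the present cross one gap. The past cannot cross a longer gap, for lack of steps. It cannot enter a much less probable gap, for lack of probability. If every other gap is either longer or much less probable, the past can only cross the same gap. The past periods that move together with the present form its regime.

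\begin{example}[Example \ref{ex:spells}, continued]
By Theorem \ref{thm:main}, rule (A) is lossless for any number of receivers. Under rule (B) we have $\pi(L)=1/3$ and $\Pr(X_3=L\mid X_1=L)=1/4$. This contradicts Eq.\ (\ref{eq:pairs}), in which $\beta\geq0$. Hence rule (B) is not lossless for two receivers.
\end{example}

%%%%%%%%%%%%%%%%%%%
\section{Additional Results: A Single Receiver and Simultaneous Decisions}\label{sec:additional}
%%%%%%%%%%%%%%%%%%%

\subsection{A Single Receiver.}
The number two in Theorem \ref{thm:main} cannot be lowered.

\begin{proposition}\label{prop:one}
There is a stationary two-state process, with $Z=X$, that is lossless for one receiver and not for two.
\end{proposition}

The second receiver matters because two periods may share a state by coincidence, so that the regimes cannot be read from the states. When coincidences are rare, one receiver does almost as well. For any sequence $(Y_j)$, let $Y_n^*$ be the vector $(Y_1,\dots,Y_n)$ with every entry equal to $Y_n$ replaced by the symbol $*$.

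\begin{theorem}\label{thm:one}
We have the following.
\begin{itemize}
\item[(i)] Suppose that $X$ is lossless for one receiver, and let $\theta=\max_x\pi(x)$. For all $n$ and all $x,y\in K$, the laws of $X_n^*$ given $X_n=x$ and given $X_n=y$ are within $2(n-1)\theta/(1-\theta)$ in total variation.
\item[(ii)] Let $W_n=w(Z_n)$ be real valued, with an atomless law. Then $(h(W_n))_n$ is lossless for one receiver, for every finite-valued Borel function $h$, if and only if $W_n$ is independent of $W_n^*$ for every $n$.\footnote{Values of $h$ that have probability zero are discarded, and a process with a single state counts as lossless.} In that case all these processes are lossless for any number of receivers.
\end{itemize}
\end{theorem}

The criterion in (ii) involves only the law of $(W_n)$. No hidden partition has to be found.

\subsection{Simultaneous Decisions.}
Fix $N$, and suppose that the sender observes $(X_1,\dots,X_N)$ and sends a single private signal $s^i$ to each receiver. She then takes $N$ decisions, based on the beliefs $p_n^i=\Pr(X_n\in\cdot\mid s^i)$. The sender gets the average of the $N$ utilities. We call this the \emph{simultaneous game}. Its value is again at most $V(u)$.

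The vector $(X_1,\dots,X_N)$ has a \emph{divide-and-color law} if it can be obtained by drawing a random partition of $\{1,\dots,N\}$ and then giving each class an independent state with law $\pi$.

\begin{theorem}\label{thm:color}
Let $m\geq2$. The simultaneous game has value $V(u)$ for every continuous $u:K\times\dk^m\to\R$ if and only if $(X_1,\dots,X_N)$ has a divide-and-color law.
\end{theorem}

This condition is strictly more demanding than that of Theorem \ref{thm:main} in the following sense. A divide-and-color law with two equally likely states is unchanged when the states are swapped. Under rule (A) the word $LHL$ occurs and the word $HLH$ does not. So rule (A) is lossless when decisions are taken in sequence, but not when two receivers take three decisions at once.

%%%%%%%%%%%%%%%%%%%
\section{When the State Has Short Memory: Beyond Homothety}\label{sec:short}
%%%%%%%%%%%%%%%%%%%

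In this section $Z=X$. Let $e_x$ denote the Dirac measure at $x$. For a Markov chain of order two, write $T(x,y)\in\dk$ for the law of $X_{n+1}$ given $X_{n-1}=x$ and $X_n=y$.

\begin{theorem}\label{thm:second}
Let $Z=X$ be a stationary Markov chain of order two with positive transition probabilities, and let $m\geq2$. Then $X$ is lossless for $m$ receivers if and only if there are constants $a,b\geq0$, with $a+b<1$, such that
\begin{equation}\label{eq:dar}
T(x,y)=a\,e_x+b\,e_y+(1-a-b)\,\pi,\qquad\forall x,y\in K.
\end{equation}
\end{theorem}

In words, the chain copies one of its last two states, with fixed probabilities, or else draws a new one. The homotheties are the case $a=0$. Together with Theorem 6 of \cite{LS}, this shows that for irreducible aperiodic chains of order one the number of receivers is irrelevant: for every $m\geq1$, the lossless chains are the homotheties.

%%%%%%%%%%%%%%%%%%%
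\section{Proofs}\label{sec:proofs}
%%%%%%%%%%%%%%%%%%%

Let $\bar g_N(\sigma)=\frac1N\sum_{n\leq N}g_n(\sigma)$ and $v_N(u)=\sup_\sigma\bar g_N(\sigma)$.

\begin{proof}[Proof of Theorem \ref{thm:value}]
The state $X_n$ and the receivers' histories up to period $n$ form a static information structure. Hence $g_n(\sigma)\leq V(u)$, and both $v_\lm$ and $v_N$ are at most $V(u)$.

For every $\sigma$ and $t\geq0$ there is a strategy whose payoff at period $n$ is $g_{n+t}(\sigma)$. The sender runs $\sigma$ as if the game had begun at period $1-t$, and at period $1$ he gives each receiver her first $t+1$ signals. This is possible because he knows the past, and the payoffs are as claimed by stationarity.

It follows that $(Nv_N)$ is subadditive, so $v_N$ converges to $v_*=\inf_Nv_N$. The identity
\[
(1-\lm)\sum_{n\geq1}\lm^{n-1}g_n=(1-\lm)^2\sum_{N\geq1}N\lm^{N-1}\bar g_N
\]
gives $\limsup_{\lm\to1}v_\lm\leq v_*$. On the other hand, averaging over the shifts $t=0,\dots,N-1$ gives
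\[
v_\lm\geq(1-\lm)\sum_{n\geq1}\lm^{n-1}\frac1N\sum_{t=0}^{N-1}g_{n+t}(\sigma)\geq\bar g_N(\sigma)-\frac{2\lm\Vert u\Vert_\infty}{N(1-\lm)} .
\]
Taking the supremum over $\sigma$ and letting $N\to\infty$ yields $v_\lm\geq v_*$. Thus $v_\infty=v_*$.
\end{proof}

The proof also shows that for a lossless process $v_N(u)=V(u)$ for all $N$ and $u$.

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
The events $\{j\sim n\}$ and $\{j\not\sim n,\,X_j=x\}$ are determined by $H_n$, so they are independent of $X_n$. Hence $\Pr(j\sim n,\,X_j=X_n=x)=\beta\pi(x)$. It follows that $\Pr(j\not\sim n,\,X_j=x)=(1-\beta)\pi(x)$, and therefore
\begin{equation}\label{eq:apart}
\Pr(j\not\sim n,\ X_j=x,\ X_n=y)=(1-\beta)\pi(x)\pi(y).
\end{equation}
Adding the two cases gives Eq.\ (\ref{eq:pairs}).
\end{proof}

We turn to the main theorem. Until the end of its proof we write $I_n=\{1,\dots,n\}$. We use a symbol for this set because Theorem \ref{thm:color} will follow by changing its meaning. We begin with the sufficiency of neutral structures.

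\begin{lemma}\label{lm:repeat}
Suppose that $X$ has a neutral regime structure. For every static information structure there is a strategy under which, for all $n$ and $i$, the pair $(X_n,s_n)$ has the static law, and its conditional law given $(s^i_j)_{j\in I_n}$ equals its conditional law given $s_n^i$.
\end{lemma}

\begin{proof}
Write the static signal profile as $\phi(x,\xi)$, where $x$ is the state and $\xi$ is an independent uniform variable on $[0,1]$. Let $\xi_1,\xi_2,\dots$ be independent uniform variables, independent of $Z$ and of the regimes. Let $b(n)$ be the first period of the regime of $n$, and set $s_n=\phi(X_n,\xi_{b(n)})$. This sequence is available.

Let $D_n$ consist of $H_n$ and of the variables $\xi_{b(j)}$ with $j\in I_n$ and $j\not\sim n$. Given $(H_n,X_n)$, the variables attached to different regimes are independent and uniform. Since $X_n$ is independent of $H_n$, the pair $(X_n,s_n)$ has the static law and is independent of $D_n$.

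For $j\in I_n$, the signal $s_j^i$ equals $s_n^i$ if $j\sim n$, and is determined by $D_n$ otherwise. So the history of receiver $i$ includes $s_n^i$ and is a function of $(s_n^i,D_n)$. The claim follows.
\end{proof}

For the converse we shall pass to the limit three times, each time by means of the following standard fact.

\begin{lemma}\label{lm:compact}
Fix finite sets $A_1,A_2,\dots$. Every sequence of available processes $(Y_n)$ with $Y_n\in A_n$ has a subsequence that converges to an available process, in the sense that the law of $(X_j,Y_j)_{j\leq N}$ converges for every $N$.
\end{lemma}

\begin{proof}
An available process is described by the functions
\[
\psi_{y_1\dots y_n}=\Pr(Y_1=y_1,\dots,Y_n=y_n\mid Z).
\]
They take values in $[0,1]$, the function $\psi_{y_1\dots y_n}$ depends only on $Z_{\leq n}$, and $\sum_{y}\psi_{y_1\dots y_{n-1}y}=\psi_{y_1\dots y_{n-1}}$, with $\psi_\emptyset=1$. Conversely, any such family defines an available process, whose lotteries are the ratios of consecutive functions. By a diagonal argument, all these countably many functions converge weakly in $L^2$ along a subsequence. The listed properties survive weak limits. The probabilities in the statement are integrals of the $\psi$'s against indicator functions, so they converge.
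\end{proof}

Next we convert information about values into exact identities. A \emph{partition structure} consists of a finite set $\Omega$, a probability $\nu$ with full support on $\Omega$, a map $\kappa:\Omega\to K$ whose law is $\pi$, and a partition of $\Omega$ for each receiver. Let $C^i(\om)$ be the cell of receiver $i$ that contains $\om$, and let $q^i(\om)$ be the law of $\kappa$ conditional on that cell. The structure is \emph{separating} if, for each receiver, $\kappa$ is one-to-one on every cell and different cells induce different beliefs.

\begin{lemma}\label{lm:exact}
Suppose that $X$ is lossless for $m$ receivers, and fix a separating partition structure for $m$ receivers. There is an available process $(\om_n)$ in $\Omega$, with $\kappa(\om_n)=X_n$, that has the following property. If $\om$ and $\om'$ lie in the same cell of receiver $i$, and $E$ is an event determined by $(C^i(\om_j))_{j\in I_n}$, then
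\begin{equation}\label{eq:exact}
\frac{\Pr(E,\ \om_n=\om)}{\nu(\om)}=\frac{\Pr(E,\ \om_n=\om')}{\nu(\om')}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the continuous utility
\[
u(x,p^1,\dots,p^m)=-\min_{\om:\,\kappa(\om)=x}\ \sum_{i=1}^m\Vert p^i-q^i(\om)\Vert_1 .
\]
It is nonpositive, and the given structure earns $0$. Hence $V(u)=0$, and $v_t(u)=0$ for every $t$. Choose strategies $\sigma_t$ with $\sum_{n\leq t}g_n(\sigma_t)\geq-1/t$.

Under $\sigma_t$, let $\om_n$ attain the minimum at $(X_n,p_n^1,\dots,p_n^m)$. Let $\hat C_n^i$ be the cell of receiver $i$ whose belief is nearest to $p_n^i$. Ties are broken by a fixed rule. The process $(\om_n)$ is available and $\kappa(\om_n)=X_n$. For fixed $i$ and $j$ we have $\E\Vert p_j^i-q^i(\om_j)\Vert_1\to0$ as $t\to\infty$. Since different cells induce different beliefs, also $\Pr(\hat C_j^i\neq C^i(\om_j))\to0$.

Fix cells $(c_j)_{j\in I_n}$ of receiver $i$ and a point $\om\in c_n$. When she forms $p_n^i$, she knows whether the event $\hat E=\{\hat C_j^i=c_j\ \forall j\in I_n\}$ has occurred. Therefore
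\[
\Pr\bigl(\hat E,\ X_n=\kappa(\om)\bigr)=\E\bigl[\mathbf 1_{\hat E}\;p_n^i(\kappa(\om))\bigr].
\]
Pass to a limit of the processes $(\om_n)$ by Lemma \ref{lm:compact}, and let $E=\{C^i(\om_j)=c_j\ \forall j\in I_n\}$. Since $\kappa$ is one-to-one on $c_n$, the identity becomes
\[
\Pr(E,\ \om_n=\om)=\Pr(E)\,\nu(\om)/\nu(c_n).
\]
This gives Eq.\ (\ref{eq:exact}) for such events $E$, and the general case follows by summation.
\end{proof}

For a process $(Y_n)$ and two of its values $a\neq a'$, say that $a$ and $a'$ \emph{can be merged} if the following holds for every $n$. The vector $(Y_j)_{j\in I_n}$, with both $a$ and $a'$ replaced by $*$, has the same law given $Y_n=a$ as given $Y_n=a'$.

Let $Q_a$ be the law of $Y_n^*$ given $Y_n=a$, and let $d$ denote total variation distance. Given $Y_n=a$, the merged vector coincides with $Y_n^*$ unless $a'$ occurs, and similarly with the roles reversed. So if $a$ and $a'$ can be merged, then
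\begin{equation}\label{eq:tv}
d(Q_a,Q_{a'})\leq\sum_{j\in I_n\setminus\{n\}}\bigl[\Pr(Y_j=a'\mid Y_n=a)+\Pr(Y_j=a\mid Y_n=a')\bigr].
\end{equation}

The next lemma is the central step. Fix an integer $J\geq3$ and let $R=kJ$. For $a\in\{1,\dots,R\}$ let $x_a\in K$ be congruent to $a$ modulo $k$, and let $\mu_a=\pi(x_a)/J$. Thus each state is split into $J$ equally likely copies, and the copies are arranged in $J$ consecutive runs of $k$ symbols.

\begin{lemma}\label{lm:ladder}
Suppose that $X$ is lossless for two receivers. There is an available process $(Y_n)$ in $\{1,\dots,R\}$ such that $Y_n$ has law $\mu$, $x_{Y_n}=X_n$, and $a$ and $a+1$ can be merged for every $a<R$.
\end{lemma}

\begin{proof}
\emph{Step 1: the structure.} Let $\Omega=\{1,\dots,R^2\}$. For $a<R$, let $G_a$ be the set of integers strictly between $a^2$ and $(a+1)^2$; we call it a gap. The cells of receiver $1$ are $\{1,2\},\{3,4\},\dots$, and those of receiver $2$ are $\{2,3\},\{4,5\},\dots$. An endpoint of $\Omega$ that is left over forms a cell by itself. For $a<R$ and $0\leq t\leq2a+1$, set
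\[
\kappa(a^2+t)=\begin{cases}x_a&\text{if $t$ is even},\\ x_{a+1}&\text{if $t$ is odd}.\end{cases}
\]
This is consistent at the squares, and neighbors receive different states. For small $\eps>0$ set
\[
\nu(r)=r!\;\eps^{R-a}\quad(r\in G_a),\qquad
\nu(a^2)=\mu_a-\frac1J\sum_{\substack{r\text{ not a square}\\ \kappa(r)=x_a}}\nu(r).
\]
Then $\nu$ is positive, $\kappa$ has law $\pi$, and $\nu(a^2)\to\mu_a$ as $\eps\to0$.

The structure is separating when $\eps$ is small. Indeed, a two-point cell induces a belief supported on two states; consider the ratio of its larger to its smaller probability. For a cell $\{r,r+1\}$ inside a gap the ratio is $r+1$. For the two cells that join $G_a$ to a square it is of exact order $\eps^{a-R}$, and one of them favors $x_a$ while the other favors $x_{a+1}$. The cells $\{1\}$ and $\{R^2\}$ induce Dirac measures at the different states $1$ and $k$.

\emph{Step 2: the limit.} Let $(\om_n)$ be the process given by Lemma \ref{lm:exact}. Any two neighbors share a cell, so Eq.\ (\ref{eq:exact}), applied to the sure event, shows that $\om_n$ has law $\nu$. Let $P^\eps_{n,r}$ be the law of $(\om_j)_{j\in I_n}$ given $\om_n=r$.

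Let $\eps\to0$ along a sequence on which the processes converge in the sense of Lemma \ref{lm:compact}, and on which every $P^\eps_{n,r}$ converges to some $P_{n,r}$. The limit process takes only square values, and we write it as $(Y_n^2)$. Then $(Y_n)$ is available, $Y_n$ has law $\mu$, and $x_{Y_n}=X_n$. Since $\mu_a>0$, the law of $(Y_j^2)_{j\in I_n}$ given $Y_n=a$ is $P_{n,a^2}$.

Fix $n$ and $a<R$. We record two facts.
\begin{itemize}
\item[(a)] The laws $P_{n,r}$ and $P_{n,r+1}$ can be coupled so that each coordinate differs by at most $1$. Indeed, $r$ and $r+1$ share a cell of some receiver. By Eq.\ (\ref{eq:exact}), her sequence of cells has the same law under $P^\eps_{n,r}$ and $P^\eps_{n,r+1}$, and hence under their limits. Couple the limits so that the two sequences of cells coincide.
\item[(b)] If $a^2\leq r\leq(a+1)^2$ and $b<a$, then under $P_{n,r}$ almost surely no coordinate lies in $G_b$. Indeed,
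\[
P^\eps_{n,r}(\om_j\in G_b)\leq\nu(G_b)/\nu(r)=O(\eps^{a-b}).
\]
\end{itemize}

\emph{Step 3: crossing a gap.} Compose the couplings in (a) for $r=a^2,\dots,(a+1)^2-1$. This produces a random sequence of vectors whose successive laws are $P_{n,a^2},\dots,P_{n,(a+1)^2}$. Each coordinate walks from a square to a square in $2a+1$ steps, each of size at most $1$.

Suppose that a coordinate ends at a square other than the one where it began. It then crosses some gap $G_b$. By (b) we have $b\geq a$. The crossing takes at least $2b+1$ steps, so $b=a$ and the crossing takes up the entire walk. The walk therefore connects $a^2$ with $(a+1)^2$. Consequently the first and last vectors agree once $a^2$ and $(a+1)^2$ are identified, which says that $a$ and $a+1$ can be merged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lm:repeat}, under (iii) the payoff of any static structure can be earned in every period. So (iii) implies (ii). Clearly (ii) implies (i).

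Assume (i), let $(Y_n)$ be given by Lemma \ref{lm:ladder}, and fix $n$. For $b<a$, merging $b$ with $b+1$ does not affect the symbol $a+1$. Hence, for $j\in I_n$, the probability $\Pr(Y_j=a+1\mid Y_n=b)$ is the same for all $b\leq a$. In the same way, $\Pr(Y_j=a\mid Y_n=b)$ is the same for all $b>a$. Since $Y_j$ has law $\mu$,
\[
\Pr(Y_j=a+1\mid Y_n=a)\leq\frac{\mu_{a+1}}{\sum_{b\leq a}\mu_b},\qquad
\Pr(Y_j=a\mid Y_n=a+1)\leq\frac{\mu_a}{\sum_{b>a}\mu_b}.
\]
Suppose that $a$ and $a+1$ belong to the $\ell$-th run, where $1<\ell<J$. The two denominators are then at least $(\ell-1)/J$ and $(J-\ell)/J$, and the run has total mass $1/J$. Summing Eq.\ (\ref{eq:tv}) along the run, we obtain for any two of its symbols $a,a'$ that
\[
d(Q_a,Q_{a'})\leq|I_n|\Bigl(\frac1{\ell-1}+\frac1{J-\ell}\Bigr).
\]
Given $X_n=x$, the symbol $Y_n$ is uniform over the $J$ copies of $x$, one in each run. We bound the distance by $1$ in the first and last runs, and average over the runs. For any $x,y\in K$, the laws of $Y_n^*$ given $X_n=x$ and given $X_n=y$ are then within
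\begin{equation}\label{eq:error}
\frac{2+2|I_n|(1+\ln J)}{J}
\end{equation}
in total variation.

Declare $j\sim j'$ when $Y_j=Y_{j'}$. This is a regime structure, and its masked history $H_n$ is a function of $Y_n^*$. So the bound (\ref{eq:error}) also applies to the conditional laws of $H_n$. Now let $J\to\infty$, and apply Lemma \ref{lm:compact} to the sequences $(\PP_n)$, whose values lie in finite sets that do not depend on $J$. In the limit, each $\PP_n$ is still almost surely the restriction of $\PP_{n+1}$, and the state is still constant on its classes. The limit is therefore a regime structure. As (\ref{eq:error}) tends to $0$ for every $n$, it is neutral.
\end{proof}

We proceed to the results of Section \ref{sec:additional}.

\begin{proof}[Proof of Proposition \ref{prop:one}]
Label the states $\pm1$. Consider a triple $(U_1,U_2,U_3)$ of signs in which $U_1$ and $U_2$ are independent and fair, and
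\[
\E[U_3\mid U_1,U_2]=\tfrac13U_1-\tfrac1{32}U_2 .
\]
Let $X$ be a two-sided concatenation of independent copies of this triple, shifted by a uniform phase in $\{0,1,2\}$. Then $X$ is stationary and $\E[X_1X_2]=-1/96$. Under a neutral structure, Proposition \ref{prop:pairs} would give $\E[X_1X_2]=\beta\geq0$. By Theorem \ref{thm:main}, $X$ is not lossless for two receivers.

Now let there be one receiver, and identify a belief with the mean of the state. If silence is not statically optimal, some split into two beliefs is. By the symmetry of the process we may take them to be $-s$ and $t$, with $0<s\leq t\leq1$. It suffices to keep all beliefs in $\{-s,t\}$, since their mean is $0$ in every period and this determines their law.

The past reveals the phase, through the averages of $X_jX_{j+2}$ along the three residue classes. The sender announces the phase and treats the triples independently. If the game starts within a triple, his first message also contains the signals for the earlier periods of that triple. It remains to handle one triple.

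Let $\nu$ be the joint law of a fair sign $U$ and a signal $G\in\{-s,t\}$ with $\E[U\mid G]=G$. Put $\rho=\E G^2=st$, so that $\E[G\mid U]=\rho U$. Give $((U_1,G_1),(U_2,G_2))$ the density
\[
1+\tfrac14(U_1-G_1)(G_2-\rho U_2)\ \geq 0
\]
with respect to $\nu\otimes\nu$. Integrating out $G_2$ shows that $(U_1,G_1)$ has law $\nu$ and is independent of the fair sign $U_2$. So the sender can draw $G_1$ in the first period and $G_2$ in the second. Integrating out $U_1$ shows that $(U_2,G_2)$ has law $\nu$ and is independent of $G_1$. So the first two beliefs are $G_1$ and $G_2$. Moreover,
\[
\E[U_1\mid G_1,G_2]=G_1+\tfrac14(1-G_1^2)(1-\rho)G_2 .
\]
Before the third signal, the belief about $U_3$ is therefore
\[
r=\tfrac13G_1+cG_2,\qquad c=\tfrac1{12}(1-G_1^2)(1-\rho)-\tfrac1{32},\qquad|c|\leq\tfrac1{12}.
\]
If $s\geq1/2$, then $|r|\leq5/12<s$. If $G_1=t$, then $0\leq r\leq t$. If $s<1/2$ and $G_1=-s$, then $c\geq\frac1{12}\cdot\frac34\cdot\frac12-\frac1{32}=0$, so $r$ is a convex combination of $G_1$, $G_2$ and $0$. In all cases $r\in[-s,t]$, and the sender splits it into $-s$ and $t$.
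\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
For (i), fix $x\neq y$. Take $\Omega=K$, $\nu=\pi$ and $\kappa$ the identity, and let the receiver's cells be $\{x,y\}$ and singletons. This structure is separating, and in Lemma \ref{lm:exact} necessarily $\om_n=X_n$. Hence any two values of $(X_n)$ can be merged. It follows that $\Pr(X_j=y\mid X_n=x)$ is the same for all $x\neq y$, and so it is at most $\pi(y)/(1-\pi(y))\leq\theta/(1-\theta)$. Eq.\ (\ref{eq:tv}) now gives (i).

For (ii), suppose first that $W_n$ is independent of $W_n^*$ for every $n$. Declaring $j\sim j'$ when $W_j=W_{j'}$ gives a neutral regime structure for each process $(h(W_n))$, and Theorem \ref{thm:main} applies.

For the converse, note that the distribution function of $W_n$ is one-to-one outside a null set. We may thus assume that $W_n$ is uniform on $[0,1)$. Let $Y_n=\lfloor JW_n\rfloor/J$. By (i), the law of $(Y_n,Y_n^*)$ is within $2(n-1)/(J-1)$ in total variation of the product of its marginals. As $J\to\infty$, the pair $(Y_n,Y_n^*)$ converges almost surely to $(W_n,W_n^*)$, with $*$ regarded as an isolated point. This is because $Y_j=Y_n$ for all $J$ if $W_j=W_n$, and for only finitely many $J$ otherwise. So the law of $(W_n,W_n^*)$ is a product.
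\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:color}]
Restrict time to $\{1,\dots,N\}$, and let $I_n=\{1,\dots,N\}$ for every $n$. Define $H_n$ and $Y_n^*$ over $I_n$. Thus $H_n$ consists of the whole partition and of all states outside the class of $n$. Call any finite-valued vector available, since the sender can produce any joint law with $(X_1,\dots,X_N)$. Lemma \ref{lm:compact} then reduces to the compactness of a simplex.

With these conventions, the proofs of Lemmas \ref{lm:repeat}, \ref{lm:exact} and \ref{lm:ladder} and of Theorem \ref{thm:main} apply as written. In Lemma \ref{lm:repeat}, receiver $i$ gets the single message $(s_j^i)_{j\leq N}$. In Lemma \ref{lm:exact}, the $\sigma_t$ are strategies in the simultaneous game whose payoffs tend to $0$. The only fact about timing used there is that a receiver knows $p_j^i$, for $j\in I_n$, when she forms $p_n^i$, and this still holds.

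We conclude that the value is $V(u)$ for all $u$ exactly when there is a random partition, with the state constant on its classes, such that $X_n$ is independent of $H_n$ for every $n\leq N$. This means that, given the partition, the state of each class has law $\pi$ and is independent of the states of the other classes. That is the definition of a divide-and-color law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
Assume Eq.\ (\ref{eq:dar}). Let $(\ell_n)_{n\in\Z}$ be independent lags, equal to $2$, $1$ and $0$ with probabilities $a$, $b$ and $1-a-b$. Let $(\zeta_n)$ be independent draws from $\pi$, independent of the lags. Starting at $n$, iterate the map $j\mapsto j-\ell_j$ until a period $\tau(n)$ with lag $0$ is reached, which happens almost surely. The process $(\zeta_{\tau(n)})$ is a stationary chain with transitions $T$. By positivity such a chain is unique in law, so we may take it to be $X$.

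Declare $j\sim n$ when $\tau(j)=\tau(n)$. The partition $\PP_n$ depends only on the lags up to $n$, while the later states are produced from $X_{\leq n}$ by fresh randomness. So this is a regime structure. It is neutral because $(\zeta_n)$ is independent of the lags. By Theorem \ref{thm:main}, $X$ is lossless.

Conversely, suppose that $X$ is lossless for two receivers, and take a neutral regime structure. Write $\tilde e_x=e_x-\pi$, and note that $\tilde e_x\neq0$ and $\sum_x\pi(x)\tilde e_x=0$. For $n\geq2$, let $E$ be the event that $\PP_n$ is a given partition and that its classes $B$ carry given states $c_B$. By availability and the Markov property, the law of $X_{n+1}$ given $E$ is $T(X_{n-1},X_n)$. Period $n+1$ either joins one of the classes or opens a new one. In the second case its state has law $\pi$, by neutrality. Hence
\begin{equation}\label{eq:join}
\Pr(E)\,\bigl(T(X_{n-1},X_n)-\pi\bigr)=\sum_B\Pr(E,\ n+1\text{ joins }B)\;\tilde e_{c_B}.
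\end{equation}
Again by neutrality, $\Pr(E,\ n+1\text{ joins }B)/\pi(c_B)$ does not depend on $c_B$.

Let $\beta=\Pr(1\sim2)$. By positivity, $\beta<1$. Apply Eq.\ (\ref{eq:join}) to the classes $\{1\}$ and $\{2\}$, with states $x$ and $y$. By Eq.\ (\ref{eq:apart}), $\Pr(E)=(1-\beta)\pi(x)\pi(y)$. Therefore
\[
T(x,y)-\pi=a(y)\,\tilde e_x+b(x)\,\tilde e_y,
\]
where $a(y)\geq0$ and $b(x)\geq0$ are the conditional probabilities that period $3$ joins $\{1\}$ and $\{2\}$, respectively.

Next apply Eq.\ (\ref{eq:join}) to the classes $\{1,3\}$ and $\{2\}$, with states $x$ and $y$. Now $\Pr(E)=(1-\beta)\pi(x)\pi(y)a(y)$ and $(X_2,X_3)=(y,x)$. So there are functions $a'$ and $b'$ such that
\[
a(y)\bigl[a(x)\,\tilde e_y+b(y)\,\tilde e_x\bigr]=a'(x)\,\tilde e_y+b'(y)\,\tilde e_x,\qquad\forall x,y\in K.
\]
Averaging over $x$ with weights $\pi$ gives $a(y)\sum_x\pi(x)a(x)=\sum_x\pi(x)a'(x)$ for all $y$. As $a\geq0$, the function $a$ is constant.

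If $\beta>0$, then Eq.\ (\ref{eq:join}) for the single class $\{1,2\}$ gives $T(x,x)-\pi=c\,\tilde e_x$, with $c$ independent of $x$. Hence $b(x)=c-a$ is constant. If $\beta=0$, then Proposition \ref{prop:pairs} and stationarity give $\Pr(2\sim3)=0$, so $b=0$. In both cases Eq.\ (\ref{eq:dar}) holds. Finally $a+b<1$, because $T(x,x)$ gives positive probability to the states other than $x$.
\end{proof}

\end{document}
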